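\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Hydrodynamic Limit for\\
Balanced Neural Networks with Poissonian Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a balanced neural network, large excitatory and inhibitory inputs nearly cancel. MacLaurin and Vilanova identified the large $n$ limit of an all-to-all network of this kind, with $2n$ neurons, linear synaptic dynamics, Poissonian spikes and interactions of size $n^{-1/2}$. We give a short proof of their main theorem: the empirical means and variances converge almost surely, uniformly on compact time intervals, for as long as the limiting dynamics stays on the stable balanced manifold. As in their work, the spiking rates are bounded and Lipschitz, and the initial empirical measures converge weakly to Gaussians on that manifold. We also require the initial means and variances to converge. This condition is not listed in their paper, but it is necessary, being the conclusion at time zero. The proof rests on one martingale estimate, which shows that the population averages of three elementary solutions of the backward heat equation are asymptotically conserved. This reduces the network to four perturbed ordinary differential equations, which are controlled by one application of Gronwall's inequality.
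\end{abstract}

\section{Introduction}

Van Vreeswijk and Sompolinsky \cite{VS96,VS98} explained the irregular firing of cortical neurons by means of strongly coupled networks, in which the mean excitation and the mean inhibition cancel and the fluctuations drive the activity. MacLaurin and Vilanova \cite{MV24} formulated a stochastic model of this mechanism. It has $n$ excitatory and $n$ inhibitory neurons, and every synapse transmits its own Poissonian train of spikes, each of size $O(n^{-1/2})$. Their main result \cite[Theorem 4.1]{MV24} says that the empirical means and variances of the two populations converge to the solution of a closed system of differential and algebraic equations. The purpose of this paper is to give a simpler proof.

The difficulty is that the drift of each neuron is $\sqrt n$ times a population average, so that the usual Lipschitz estimates for mean-field systems \cite{Sznitman} lose a factor $\exp(C\sqrt n)$. The argument of \cite{MV24} splits each state variable into a common part, which absorbs this drift, and a fluctuation. It then compares the fluctuations with a Gaussian law whose variance is random. We keep both of these ideas. In \cite{MV24} the comparison is made on path space. It uses the Koml\'os--Major--Tusn\'ady coupling, a finite covering of the set of possible time changes, a large deviation bound for moduli of continuity, and Sanov's theorem.

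None of these four steps is needed. After the linear decay is removed, the fluctuations $y^j_t$ within a population are martingales with small jumps. No two of them jump together, and they all accumulate variance according to the same random clock $A_t$. Consequently the population averages of
\[
y^j_t, \qquad (y^j_t)^2-A_t, \qquad \exp\big(\ii\theta y^j_t+\theta^2A_t/2\big)
\]
are almost constant in time. The first average gives the mean, the second gives the variance, and the third shows that the population is Gaussian. One fourth-moment bound handles all three, and it is indifferent to how the clock depends on the neurons. What remains is a deterministic stability estimate in four dimensions.

The ingredients are classical. The exponential above is the one in the Kunita--Watanabe proof of L\'evy's characterization of Brownian motion \cite{KW}, and in proofs of the martingale central limit theorem \cite[Chapter 7]{EK}. The stability estimate is a version of Tikhonov's theorem with a small disturbance; compare \cite{CT} and \cite[Chapter 11]{Khalil}. We prove it directly by taking the maximum of two Lyapunov functions, a device from small-gain theory \cite{JMW}. Our contribution is to show that these tools suffice for the theorem of \cite{MV24}.

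Several other works treat strongly coupled networks. In a sequel \cite{MV25}, MacLaurin and Vilanova study spatially extended balanced networks with nonlinear intrinsic dynamics. There the noise is Brownian, with an amplitude determined by the state and position of the neuron itself, whereas here it is generated by the spikes of the whole network. Qui\~ninao and Touboul \cite{QT} state a general conjecture on convergence to balance, and prove a result for a one-dimensional model in which the large-network limit is taken before the strong-coupling limit. Hawkes processes with $n^{-1/2}$ interactions are studied by Erny, L\"ocherbach and Loukianova \cite{ELL} and by Pfaffelhuber, Rotter and Stiefel \cite{PRS}. In those models one spike is felt by all neurons at once, while our argument uses the fact that each spike has a single target.

\section{Model Outline}

The model is that of \cite{MV24}. The indices $\alpha,\beta\in\{e,i\}$ label the excitatory and inhibitory populations, and $j,k\in I_n=\{1,\dots,n\}$ label the neurons within a population. Fix time constants $\tau_\alpha>0$ and coupling strengths $C_{\alpha\beta}\ge0$, and absorb the signs by setting $c_{\alpha e}=C_{\alpha e}$ and $c_{\alpha i}=-C_{\alpha i}$. The state of neuron $(\alpha,j)$ satisfies
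\begin{align}
u^j_{\alpha,t}&=u^j_{\alpha,0}-\tau_\alpha^{-1}\int_0^t u^j_{\alpha,s}\,ds
+n^{-1/2}\sum_{\beta}\sum_{k\in I_n}c_{\alpha\beta}Z^{jk}_{\alpha\beta}(t), \label{eq:model}\\
Z^{jk}_{\alpha\beta}(t)&=Y^{jk}_{\alpha\beta}\Big(\int_0^t f_{\alpha\beta}(u^k_{\beta,s})\,ds\Big), \label{eq:spikes}
\end{align}
where the $Y^{jk}_{\alpha\beta}$ are independent unit-rate Poisson processes. The rate functions $f_{\alpha\beta}$ will be bounded, so the solution can be built from one spike to the next. Equation \eqref{eq:spikes} is the usual representation \cite[Chapter 6]{EK} of counting processes with intensities $f_{\alpha\beta}(u^k_{\beta,t})$. That is, no two of the $Z^{jk}_{\alpha\beta}$ jump at the same time, and each $Z^{jk}_{\alpha\beta}(t)-\int_0^tf_{\alpha\beta}(u^k_{\beta,s})\,ds$ is a martingale in the filtration of the network.

The initial states are deterministic and may depend on $n$. Random initial states are covered by conditioning, provided that they are independent of the Poisson processes and satisfy our assumptions almost surely. Networks of different sizes may be coupled in any way.

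\subsection{Notation}

A symbol without its population index denotes a pair, as in $v=(v_e,v_i)$, and $|\cdot|$ is the Euclidean norm. The upright letters $\ee$ and $\ii$ are the usual constants. We write $\norm{X}_p=\E[|X|^p]^{1/p}$, and $\mathcal N(m,V)$ for the Gaussian law with mean $m$ and variance $V$. For probability measures on $\R$, let
\[
d_{BL}(\mu,\nu)=\sup\Big\{\Big|\int\phi\,d\mu-\int\phi\,d\nu\Big| \;:\; \sup|\phi|+\operatorname{Lip}(\phi)\le1\Big\}.
\]
This distance metrizes weak convergence \cite[Theorem 11.3.3]{Dudley}.

All of our local martingales have paths of finite variation, so that their quadratic variation is $[M]_T=\sum_{0<t\le T}|M_t-M_{t-}|^2$. We use the Burkholder--Davis--Gundy inequality \cite[Theorem 26.12]{Kallenberg}: for each $p\ge1$ there is a constant $B_p$ such that every local martingale satisfies
\begin{equation}\label{eq:BDG}
\E\Big[\sup_{t\le T}|M_t-M_0|^p\Big]\le B_p\,\E\big[[M]_T^{p/2}\big].
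\end{equation}
For complex $M$ this follows by taking real and imaginary parts.

\section{Assumptions}

The two hypotheses of this section are those of \cite{MV24}.

\begin{hypothesis}\label{hyp:rates}
Each $f_{\alpha\beta}:\R\to\R$ is globally Lipschitz, and $0<f_{\alpha\beta}\le C_f$ for some constant $C_f$.
\end{hypothesis}

Let $\rho(a,x)=(2\pi a)^{-1/2}\exp(-x^2/(2a))$. For $(v,K)\in\R^2\times(0,\infty)^2$, define
\begin{equation}\label{eq:G}
G_{\alpha\beta}(v,K)=\int_\R f_{\alpha\beta}(x)\,\rho(K_\beta,x-v_\beta)\,dx,\qquad
F_\alpha=\sum_\beta c_{\alpha\beta}G_{\alpha\beta},\qquad
\Sigma_\alpha=\sum_\beta c_{\alpha\beta}^2G_{\alpha\beta}.
\end{equation}
Thus $G_{\alpha\beta}$ is the average spiking rate of a Gaussian population. By scaling, $\int|\partial_x^r\partial_a^s\rho(a,x)|\,dx$ is a constant multiple of $a^{-r/2-s}$. Hence the functions in \eqref{eq:G} are smooth, and each of their derivatives is bounded on $\R^2\times[\kappa,\infty)^2$ for every $\kappa>0$.

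Write $J_v$ and $J_K$ for the $2\times2$ Jacobians of $F$ with respect to $v$ and $K$. Let $\mathcal O\subset\R^2\times(0,\infty)^2$ be the open set on which both eigenvalues of $J_v$ have negative real part. The \emph{balanced manifold} is
\[
\mathcal U=\{(v,K)\in\mathcal O \;:\; F(v,K)=0\}.
\]

\begin{hypothesis}\label{hyp:initial}
There is a point $(m,V)\in\mathcal U$ such that, for each $\alpha$, the measure $n^{-1}\sum_{j\in I_n}\delta_{u^j_{\alpha,0}}$ converges weakly to $\mathcal N(m_\alpha,V_\alpha)$.
\end{hypothesis}

\section{Results}

The empirical means and variances are
\[
\hat v^n_\alpha(t)=n^{-1}\sum_{j\in I_n}u^j_{\alpha,t},\qquad
\hat K^n_\alpha(t)=n^{-1}\sum_{j\in I_n}\big(u^j_{\alpha,t}-\hat v^n_\alpha(t)\big)^2 .
\]
Their limit $(\bar v,K)$, and its lifetime $\eta$ on the balanced manifold, are specified in Lemma~\ref{lem:limit}.

\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:rates} and \ref{hyp:initial}. Then the following are equivalent.
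\begin{enumerate}
\item[\textup{(a)}] $\hat v^n(0)\to m$ and $\hat K^n(0)\to V$ as $n\to\infty$.
\item[\textup{(b)}] Almost surely, for every $0\le T<\eta$,
\[
\lim_{n\to\infty}\ \sup_{t\le T}\ \sum_{\alpha\in\{e,i\}}
\Big\{\big|\hat K^n_\alpha(t)-K_\alpha(t)\big|+\big|\hat v^n_\alpha(t)-\bar v_\alpha(t)\big|\Big\}=0.
\]
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:limit}
Under Hypotheses \ref{hyp:rates} and \ref{hyp:initial}, there is a unique maximal $\mathcal C^1$ curve $(\bar v,K):[0,\eta)\to\mathcal U$, with $\eta\in(0,\infty]$, that starts at $(m,V)$ and satisfies
\begin{equation}\label{eq:limit}
\dot K_\alpha=-2K_\alpha/\tau_\alpha+\Sigma_\alpha(\bar v,K),\qquad\alpha\in\{e,i\}.
\end{equation}
\end{lemma}

\begin{remark}
Statement (b) is the conclusion of \cite[Theorem 4.1]{MV24}, where (a) is not listed as an assumption. However, (a) is just the case $T=0$ of (b), and it does not follow from weak convergence. Indeed, resetting the single value $u^1_{e,0}$ to $n$ preserves Hypothesis \ref{hyp:initial} and makes $\hat K^n_e(0)\to\infty$. Theorem \ref{thm:main} therefore establishes the conclusion of \cite{MV24}, under the hypotheses of that paper, for every sequence of initial conditions for which it is true.
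\end{remark}

\section{Proof Overview}

We only have to show that (a) implies (b). Assume (a) and fix $T<\eta$. From now on $C$ denotes a deterministic constant that may change from line to line, but does not depend on $n$, $j$ or $t\le T$.

Let $Q^n_{\alpha\beta}(t)=n^{-1}\sum_{k\in I_n}f_{\alpha\beta}(u^k_{\beta,t})\in(0,C_f]$ be the empirical spiking rates. As in \cite{MV24}, we use them to drive a random mean and a random variance. These are the Lipschitz functions of time that satisfy, almost everywhere,
\begin{align}
\dot v^n_\alpha&=-v^n_\alpha/\tau_\alpha+\sqrt n\sum_\beta c_{\alpha\beta}Q^n_{\alpha\beta},
& v^n_\alpha(0)&=m_\alpha, \label{eq:vn}\\
\dot K^n_\alpha&=-2K^n_\alpha/\tau_\alpha+\sum_\beta c^2_{\alpha\beta}Q^n_{\alpha\beta},
& K^n_\alpha(0)&=V_\alpha. \label{eq:Kn}
\end{align}
We remove the linear decay by setting
\[
y^j_{\alpha,t}=\ee^{t/\tau_\alpha}\big(u^j_{\alpha,t}-v^n_\alpha(t)\big),\qquad
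A^n_{\alpha,t}=\ee^{2t/\tau_\alpha}K^n_\alpha(t).
\]
Since the rates are positive and bounded, there is a deterministic constant $A^*$ such that $V_\alpha\le A^n_{\alpha,t}\le A^*$ for all $n$ and all $t\le T$.

The first lemma is the only probabilistic step.

\begin{lemma}\label{lem:conserved}
Let $g(a,y)$ be one of the functions $y$, $\;y^2-a$, or $\exp(\ii\theta y+\theta^2a/2)$ with $\theta\in\R$ fixed. For each $\alpha$, almost surely,
\[
\lim_{n\to\infty}\ \sup_{t\le T}\Big|n^{-1}\sum_{j\in I_n}g\big(A^n_{\alpha,t},y^j_{\alpha,t}\big)-g(0,0)\Big|=0.
\]
\end{lemma}

It implies that the empirical rates are close to those of a Gaussian population, so that \eqref{eq:vn}--\eqref{eq:Kn} is nearly a closed system. We measure the error by
\[
\epsilon_n=n^{-1/2}+\max_{\alpha,\beta}\ \sup_{t\le T}\big|Q^n_{\alpha\beta}(t)-G_{\alpha\beta}\big(v^n(t),K^n(t)\big)\big|.
\]

\begin{lemma}\label{lem:gaussian}
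Almost surely, $\epsilon_n\to0$.
\end{lemma}

This error is multiplied by $\sqrt n$ in \eqref{eq:vn}. So is the restoring force towards the balanced manifold, and for that reason no rate is needed in Lemma \ref{lem:gaussian}.

\begin{lemma}\label{lem:stable}
There are deterministic constants $\delta_T,C_T>0$, independent of $n$, such that whenever $\epsilon_n<\delta_T$,
\[
\sup_{t\le T}\big\{|v^n(t)-\bar v(t)|+|K^n(t)-K(t)|\big\}\le C_T\,\epsilon_n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the definitions of $y^j_\alpha$ and $A^n_\alpha$,
\begin{align*}
\hat v^n_\alpha(t)-v^n_\alpha(t)&=\ee^{-t/\tau_\alpha}\,n^{-1}\sum_{j\in I_n}y^j_{\alpha,t},\\
\hat K^n_\alpha(t)-K^n_\alpha(t)&=\ee^{-2t/\tau_\alpha}\,n^{-1}\sum_{j\in I_n}\big\{(y^j_{\alpha,t})^2-A^n_{\alpha,t}\big\}
-\big(\hat v^n_\alpha(t)-v^n_\alpha(t)\big)^2 .
\end{align*}
By Lemma \ref{lem:conserved}, both expressions tend to zero uniformly on $[0,T]$, almost surely. By Lemmas \ref{lem:gaussian} and \ref{lem:stable}, $(v^n,K^n)\to(\bar v,K)$ in the same sense. Applying this to a countable sequence of times $T$ increasing to $\eta$ gives (b).
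\end{proof}

\subsection{Proofs}

We first construct the limit. As in \cite{MV24}, this is done by differentiating the balance condition.

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Write \eqref{eq:limit} as $\dot K=H(\bar v,K)$. Since $F(m,V)=0$, a $\mathcal C^1$ curve in $\mathcal O$ starting at $(m,V)$ lies in $\mathcal U$ if and only if $J_v\dot{\bar v}+J_K\dot K=0$ along it. The curves in question are therefore exactly the solutions in $\mathcal O$ of
\[
\dot{\bar v}=-\big(J_v^{-1}J_KH\big)(\bar v,K),\qquad \dot K=H(\bar v,K),\qquad(\bar v,K)(0)=(m,V).
\]
This vector field is smooth on the open set $\mathcal O$, so there is a unique maximal solution.
\end{proof}

We turn to the martingale estimate.

\begin{proof}[Proof of Lemma \ref{lem:conserved}]
Fix $\alpha$, and abbreviate $y^j_t=y^j_{\alpha,t}$, $A_t=A^n_{\alpha,t}$ and $Q_\beta=Q^n_{\alpha\beta}$. Since $y^j_0=u^j_{\alpha,0}-m_\alpha$ and $A_0=V_\alpha$, we have $n^{-1}\sum_jg(A_0,y^j_0)\to g(0,0)$. This follows from (a) for the two polynomials, and from Hypothesis \ref{hyp:initial} for the exponential. It remains to bound the change of the average over time.

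Let $N^j_\beta=\sum_kZ^{jk}_{\alpha\beta}$ count the spikes that neuron $(\alpha,j)$ receives from population $\beta$, and let $\tilde N^j_\beta(t)=N^j_\beta(t)-n\int_0^tQ_\beta(s)\,ds$ be the associated martingale. With $h_\beta(t)=n^{-1/2}c_{\alpha\beta}\ee^{t/\tau_\alpha}$, equations \eqref{eq:model}, \eqref{eq:vn} and \eqref{eq:Kn} give
\begin{equation}\label{eq:y}
dy^j_t=\sum_\beta h_\beta\,d\tilde N^j_\beta,\qquad dA_t=\sum_\beta nQ_\beta h_\beta^2\,dt.
\end{equation}
On $[0,A^*]\times\R$, each of the three functions satisfies
\begin{equation}\label{eq:heat}
\partial_ag=-\tfrac12\partial_y^2g,\qquad|\partial_yg|\le C(1+|y|),\qquad|\partial_y^3g|\le C.
\end{equation}
Put $D^j_\beta(t)=g(A_t,y^j_{t-}+h_\beta(t))-g(A_t,y^j_{t-})$. Applying the chain rule between spikes and adding the jumps, we obtain
\[
dg(A_t,y^j_t)=\sum_\beta D^j_\beta\,d\tilde N^j_\beta
+\sum_\beta nQ_\beta\Big\{D^j_\beta-h_\beta\,\partial_yg(A_t,y^j_t)-\tfrac12h_\beta^2\,\partial_y^2g(A_t,y^j_t)\Big\}dt.
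\]
By Taylor's theorem, the expression in braces has modulus at most $C|h_\beta|^3\le Cn^{-3/2}$ between spikes. Hence, for all $t\le T$,
\[
\Big|n^{-1}\sum_{j}\big\{g(A_t,y^j_t)-g(A_0,y^j_0)\big\}\Big|\le|M^n_t|+Cn^{-1/2},
\quad\text{where}\quad
M^n_t=n^{-1}\sum_{j,\beta}\int_0^tD^j_\beta\,d\tilde N^j_\beta .
\]

To bound the local martingale $M^n$, let $X^j=1+\sup_{t\le T}|y^j_t|$ and $R^j=n^{-1}\sum_\beta N^j_\beta(T)$. By \eqref{eq:heat}, $|D^j_\beta|\le Cn^{-1/2}X^j$. Since no two spikes are simultaneous,
\[
[M^n]_T=n^{-2}\sum_{j,\beta}\int_0^T|D^j_\beta|^2\,dN^j_\beta\le Cn^{-2}\sum_j(X^j)^2R^j.
\]
The moment bounds $\norm{R^j}_4\le C$ and $\norm{X^j}_8\le C(1+|y^j_0|)$ are checked in Lemma \ref{lem:moments}. With the inequalities of Minkowski and H\"older, they yield
\[
\norm{[M^n]_T}_2\le Cn^{-2}\sum_j\norm{X^j}_8^2\norm{R^j}_4\le Cn^{-2}\sum_j\big(1+|y^j_0|\big)^2\le Cn^{-1},
\]
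where the last step uses (a). By \eqref{eq:BDG}, $\E[\sup_{t\le T}|M^n_t|^4]\le Cn^{-2}$. Thus $\sum_n\sup_{t\le T}|M^n_t|^4$ has finite expectation, and its terms tend to zero almost surely.
\end{proof}

The other two lemmas are proved one outcome at a time.

\begin{proof}[Proof of Lemma \ref{lem:gaussian}]
Fix an outcome in the almost sure event on which the conclusion of Lemma \ref{lem:conserved} holds for both populations, for $y^2-a$, and for the exponential with every rational $\theta$. Fix $\beta$ and let $\nu^n_t=n^{-1}\sum_j\delta_{y^j_{\beta,t}}$. We claim that
\begin{equation}\label{eq:BL}
\lim_{n\to\infty}\ \sup_{t\le T}d_{BL}\big(\nu^n_t,\mathcal N(0,A^n_{\beta,t})\big)=0.
\end{equation}
If not, then along some subsequence there are times $t_n\le T$ at which this distance is bounded away from zero. The second moments of $\nu^n_{t_n}$ are at most $A^*+o(1)$, so these measures are tight. Along a further subsequence, $A^n_{\beta,t_n}\to a$ and $\nu^n_{t_n}\to\nu$ weakly, for some $a>0$ and some probability measure $\nu$. By Lemma \ref{lem:conserved}, $\int\ee^{\ii\theta y}\,\nu(dy)=\ee^{-\theta^2a/2}$ for rational $\theta$, and by continuity for all $\theta$. So $\nu^n_{t_n}$ and $\mathcal N(0,A^n_{\beta,t_n})$ both converge to $\mathcal N(0,a)$. This contradiction proves \eqref{eq:BL}.

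Now $Q^n_{\alpha\beta}(t)$ and $G_{\alpha\beta}(v^n(t),K^n(t))$ are the integrals of the function
\[
y\mapsto f_{\alpha\beta}\big(v^n_\beta(t)+\ee^{-t/\tau_\beta}y\big)
\]
against the two measures in \eqref{eq:BL}. Whatever the value of $v^n_\beta(t)$, this function is bounded by $C_f$ and has Lipschitz constant at most $\operatorname{Lip}(f_{\alpha\beta})$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Let
\[
q=v^n-\bar v,\qquad b=\epsilon_n+|K^n-K|,\qquad J(t)=J_v(\bar v(t),K(t)),
\]
so that $q(0)=0$, $b(0)=\epsilon_n$ and $b\ge n^{-1/2}$. Both $K^n_\alpha$ and $K_\alpha$ are at least $V_\alpha\ee^{-2T/\tau_\alpha}$ on $[0,T]$, so the derivative bounds noted after \eqref{eq:G} apply. As $F(\bar v,K)=0$, they give
\[
|F(v^n,K^n)-Jq|\le C(b+|q|^2),\qquad|\Sigma(v^n,K^n)-\Sigma(\bar v,K)|\le C(b+|q|).
\]
Moreover $\bar v$ and $\dot{\bar v}$ are bounded on $[0,T]$, so $|v^n_\alpha/\tau_\alpha+\dot{\bar v}_\alpha|\le C(1+|q|)$, and
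\begin{equation}\label{eq:absorb}
1+|q|\le2\sqrt n\,(b+|q|^2).
\end{equation}
It now follows from \eqref{eq:limit}, \eqref{eq:vn}, \eqref{eq:Kn} and the definition of $\epsilon_n$ that, almost everywhere on $[0,T]$,
\begin{equation}\label{eq:errors}
|\dot q-\sqrt n\,Jq|\le C\sqrt n\,(b+|q|^2),\qquad\dot b\le C(b+|q|).
\end{equation}

We measure $q$ in a norm that $J$ contracts. On $\mathcal U$ we have $\tr J<0$ and $\det J>0$. Set
\[
P=J^\top J+(\det J)I,\qquad\ell=(q^\top Pq)^{1/2}.
\]
The matrix $P(t)$ is positive definite and $\mathcal C^1$ on $[0,T]$, so $\ell$ is Lipschitz in time and $C^{-1}|q|\le\ell\le C|q|$. The Cayley--Hamilton identity $J^2=(\tr J)J-(\det J)I$ shows that $PJ=(\tr J)J^\top J+(\det J)(J-J^\top)$. Therefore
\[
q^\top PJq=(\tr J)\,|Jq|^2\le-2\lambda\ell^2,
\]
where by compactness $\lambda>0$ is a deterministic constant that works for all $t\le T$. We insert this into $\ell\dot\ell=q^\top P\dot q+\frac12q^\top\dot Pq$, using \eqref{eq:errors} for the first term and \eqref{eq:absorb} for the second. The result is a deterministic constant $L>0$, independent of $n$, such that
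\begin{equation}\label{eq:ell}
\dot\ell\le\lambda\sqrt n\,\big(-2\ell+Lb+L\ell^2\big)\qquad\text{almost everywhere on }\{\ell>0\}.
\end{equation}

Consider the Lipschitz function $W=\max\{\ell,Lb\}$, which starts at $L\epsilon_n$. At almost every time, $\dot W$ equals the derivative of a function that attains the maximum. Suppose that $W\le1/L$ at such a time.
\begin{itemize}
\item If $W=\ell$, then $0<Lb\le\ell$ and $L\ell^2\le\ell$, so $\dot W\le0$ by \eqref{eq:ell}.
\item If $W=Lb$, then $\dot W\le CL(b+\ell)\le\gamma W$ by \eqref{eq:errors}, where $\gamma=C(1+L)$.
\end{itemize}
Let $\delta_T=L^{-2}\ee^{-\gamma T}$ and suppose that $\epsilon_n<\delta_T$. By Gronwall's inequality, $W(t)\le L\epsilon_n\ee^{\gamma T}<1/L$ up to the first time in $[0,T]$ at which $W$ reaches $1/L$. By continuity there is no such time. The bound thus holds on all of $[0,T]$, which proves the lemma.
\end{proof}

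\section{Discussion and Conclusion}

The proof separates the two mechanisms in the model. Lemmas \ref{lem:conserved} and \ref{lem:gaussian} make no use of balance. The populations stay close to Gaussian because the decay is linear, the rates are bounded, and the neurons of a population receive many small, non-simultaneous inputs at a common rate. Balance enters only through the construction of the limit and Lemma \ref{lem:stable}, which locates these Gaussians. We have not needed, and do not prove, the path-space approximation or the exponential probability bounds that appear as intermediate statements in \cite{MV24}.

The matrix $P$ cannot be replaced by the identity. The proof of \cite[Lemma 5.7]{MV24} treats the form $q^\top J_vq$ as negative definite, which does not follow from the condition on the eigenvalues. In fact, if $f_{ee}$ is nondecreasing, then the diagonal entry $\partial_{v_e}F_e$ is nonnegative and the form is never negative definite. Lemma \ref{lem:stable} uses only the eigenvalue condition that defines $\mathcal U$. Its constants may degenerate as $T$ approaches $\eta$, and the argument gives no information about the limiting means and variances after that time.

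\section{Appendix: Moment Bounds for the Counting Processes}

We use the notation of the proof of Lemma \ref{lem:conserved}.

\begin{lemma}\label{lem:moments}
For all $n$ and $j\in I_n$, we have $\norm{R^j}_4\le C$ and $\norm{X^j}_8\le C(1+|y^j_0|)$.
\end{lemma}

\begin{proof}
By \eqref{eq:spikes} and Hypothesis \ref{hyp:rates}, $R^j\le n^{-1}\sum_{\beta,k}Y^{jk}_{\alpha\beta}(C_fT)$. The sum consists of $2n$ Poisson variables of mean $C_fT$, so the first bound follows from the triangle inequality. By \eqref{eq:y}, $y^j$ is a martingale with $[y^j]_T\le CR^j$. Hence \eqref{eq:BDG} gives
\[
\E\Big[\sup_{t\le T}|y^j_t-y^j_0|^8\Big]\le C\,\E\big[(R^j)^4\big]\le C,
\]
which implies the second bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CT} P.~D. Christofides and A.~R. Teel, \emph{Singular perturbations and input-to-state stability}, IEEE Trans. Automat. Control 41 (1996), 1645--1650.

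\bibitem{Dudley} R.~M. Dudley, \emph{Real Analysis and Probability}, Cambridge University Press, 2002.

\bibitem{ELL} X.~Erny, E.~L\"ocherbach and D.~Loukianova, \emph{Mean field limits for interacting Hawkes processes in a diffusive regime}, Bernoulli 28 (2022), 125--149.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{JMW} Z.-P. Jiang, I.~M.~Y. Mareels and Y.~Wang, \emph{A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems}, Automatica 32 (1996), 1211--1215.

\bibitem{Kallenberg} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\bibitem{KW} H.~Kunita and S.~Watanabe, \emph{On square integrable martingales}, Nagoya Math. J. 30 (1967), 209--245.

\bibitem{MV24} J.~MacLaurin and P.~Vilanova, \emph{The hydrodynamic limit of neural networks with balanced excitation and inhibition}, arXiv:2412.17273, 2024.

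\bibitem{MV25} J.~MacLaurin and P.~Vilanova, \emph{The kinetic limit of balanced neural networks}, arXiv:2505.18481, 2025.

\bibitem{PRS} P.~Pfaffelhuber, S.~Rotter and J.~Stiefel, \emph{Mean-field limits for non-linear Hawkes processes with excitation and inhibition}, Stochastic Process. Appl. 153 (2022), 57--78.

\bibitem{QT} C.~Qui\~ninao and J.~Touboul, \emph{Balanced dynamics in strongly coupled networks}, arXiv:2501.11769, 2025.

\bibitem{Sznitman} A.-S. Sznitman, \emph{Topics in propagation of chaos}, in \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\bibitem{VS96} C.~van Vreeswijk and H.~Sompolinsky, \emph{Chaos in neuronal networks with balanced excitatory and inhibitory activity}, Science 274 (1996), 1724--1726.

\bibitem{VS98} C.~van Vreeswijk and H.~Sompolinsky, \emph{Chaotic balanced state in a model of cortical circuits}, Neural Comput. 10 (1998), 1321--1371.

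\end{thebibliography}

\end{document}
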